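\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of Strong Memory Lower Bounds\\ for Learning Natural Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown, Bun, and Smith (COLT 2022) showed that one-pass learners for several natural model classes need far more memory than it takes to store an example or the learned model. Their lower bounds all follow from one theorem, about learning a mixture of $k$ subcubes of $\{0,1\}^d$, each with at most $\rho$ fixed coordinates, from $N$ examples. We give a short, self-contained proof of that theorem. Its only information-theoretic tools are the chain rule, data processing, and Pinsker's inequality.

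The proof also gives a stronger result. It raises the space bound from $\Omega(k^2d/(N\rho^4))$ to $\Omega(k^2d/(N\rho))$, improves the underlying information bound by the same factor, and applies to every $\rho\le d$.
\end{abstract}

\section{Introduction}

A learner that sees each example once must decide what to remember before it knows which features matter. \citet{BBS22} proved that this is expensive even for simple models, such as sparse linear classifiers over degree-2 features. When examples have $d$ bits and the model has $\kappa$ bits, learning these classes from $\tilde O(\kappa)$ examples takes $\tilde\Omega(d\kappa)$ bits of memory. Each of their bounds is obtained by reduction from a single distributional problem. This paper gives a simpler proof that this problem is hard.

\paragraph{The Core Problem}
There are $k$ subpopulations. Each has a hidden random pattern that fixes up to $\rho$ of the $d$ coordinates. An example consists of a uniform label $j\in[k]$ and a uniform string that agrees with the $j$th pattern. After one pass over $N$ examples, the learner must tell a fresh example from a uniform element of $[k]\times\{0,1\}^d$.

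\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Corollary~\ref{cor:space}]
For all $k$, $N$, and $1\le\rho\le d$, a one-pass learner with constant advantage on the core problem uses $\Omega\big(\frac{k^2d}{N\rho}\big)$ bits of memory.
\end{theorem}

Theorem~1 of \citet{BBS22} gives $\Omega\big(\frac{k^2d}{N\rho^4}\big)$ for $\rho=o(d^{1/4})$. Its formal version, in their Section~6, bounds an information cost and not just the space. We prove that version too.

\paragraph{Discussion}
For $N\gtrsim k\log k\log d$, \citet[Appendix~F]{BBS22} sketch a constant-advantage learner with space $\tilde O\big(\frac{k^2d}{N\rho}+k\rho\big)$. Our bound matches the first term up to logarithmic factors, which closes the gap of $\rho^3$ noted there. The problem itself is unchanged, so their reductions to agnostic learning apply as before, and we do not repeat them.

\paragraph{Techniques}
The original proof passes through three auxiliary tasks. It first analyzes a one-bit task by following a posterior, using a supermartingale property, a variance decomposition, and an inequality for Jensen--Shannon divergence. It then moves to $d$-bit strings by a hybrid argument over the number of fixed coordinates, adds a test example by a case analysis, and finally interleaves $k$ streams. Two changes remove most of this work.

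The first is a symmetry. Take a hidden pattern $F$ and add a random pattern $G$ on other coordinates, so that exactly $\rho$ coordinates are fixed in all. The pairs $(F,G)$ and $(G,F)$ have the same law. A learner trained on $F\cup G$ therefore cannot prefer test strings that follow $F$ to those that follow $G$. A successful learner trained on $F$ does prefer them, because strings that follow $G$ look uniform to it. So adding $G$ must change the law of the learner's final state. This replaces both the hybrid argument and the test-example reduction.

The second is a stopping rule. We must show that such a change costs information. The chain rule for KL divergence nearly does so, but it weights each step by a likelihood ratio that may be huge. We stop when the ratio reaches $2$. This bounds the weights, and it loses only a factor of $2$ in total variation. It replaces the analysis of the posterior, and since it works over any alphabet, it handles all the coordinates of $G$ at once.

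The last step, from one subpopulation to $k$, rests on an observation of \citet{BBS22}: the learner does not know when a subpopulation will next appear.

\section{Related Work}

\paragraph{Information Cost for Streams}
The information measure we use and its relation to space (Lemma~\ref{lem:space}) are due to \citet{BGW20}. So is the view of the steps between two arrivals from one source as a single step of a smaller algorithm. \citet{BBS22} added the conditioning on the hidden parameters and on the random arrival sequence. Lemma~\ref{lem:info} is a condensed form of their interleaving argument. The averaging over coordinates in Lemma~\ref{lem:single} is the usual direct-sum step \citep{BJKS04}, in the form of Shearer's inequality.

\paragraph{Later Lower Bounds}
\citet{BGLWWZ24} extended the information measure to multiple passes. \citet{LWZ25} gave multi-pass bounds for the learning problems above, starting from a one-bit problem whose information complexity was studied further by \citet{KJ26}. According to \citet[Section~1.5]{GHPS26}, on whose account we rely for this comparison, the proof of Li et al.\ retains the single-subpopulation task and the hybrid argument. \citet{GHPS26} themselves plant many coordinates at once, using a generalized distributed data processing inequality, and measure information under a null distribution with nothing planted. The core problem instead measures information under the structured distribution. The symmetry above lets that distribution serve as the null. To our knowledge, this step and the resulting dependence on $\rho$ are new. We treat only one pass.

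\paragraph{Approximate Chain Rules}
We do not claim the statement of Lemma~\ref{lem:constant} as new. Up to its constant, it follows from the approximate chain rule for Hellinger distance of \citet{Jay09}, as formulated by \citet[Lemma~D.2]{FHQR24}. We prove it directly and do not use that result. Stopping a likelihood ratio at a threshold goes back to sequential analysis \citep{Wald45}, and related truncations appear in lower bounds for branching programs \citep{GRT18,PGVSV27}.

\section{Task Definitions}

A \emph{streaming algorithm} has discrete states $M_0,M_1,\dots$. The state $M_0$ is independent of the input, and $M_t$ is computed from $t$, $M_{t-1}$, the $t$th input, and fresh private coins. The algorithm uses $b$ bits of space if each $M_t$ takes at most $2^b$ values. We measure information in nats, so our lower bounds also hold in bits. Appendix~\ref{app:prelim} lists the standard facts we use about total variation distance, $\TV$.

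\begin{definition}[Patterns and Completions]
Fix integers $1\le\rho\le d$. A \emph{pattern} $f$ assigns bits to a subset of $[d]$, called its domain, and $\cP_f$ is the uniform distribution on the strings in $\{0,1\}^d$ that agree with $f$.
\begin{enumerate}
\item To draw a \emph{random pattern}, choose a uniform size $r\in\{0,\dots,\rho\}$, a uniform domain of size $r$, and uniform bits.
\item To draw a \emph{random completion} of a pattern $f$ of size $r\le\rho$, choose a uniform domain of size $\rho-r$ disjoint from that of $f$, and uniform bits.
\end{enumerate}
\end{definition}

\begin{fact}\label{fact:swap}
If $F$ is a random pattern and $G$ is a random completion of $F$, then $(F,G)$ and $(G,F)$ have the same law.
\end{fact}
\begin{proof}
We can draw $(F,G)$ by listing $\rho$ distinct uniform coordinates, giving each a uniform bit, and cutting the list at a uniform position in $\{0,\dots,\rho\}$. Reversing the list, together with the cut, preserves this distribution and swaps the two parts.
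\end{proof}

\begin{definition}[Core Problem; Task C of \citealp{BBS22}]
Draw independent random patterns $F=(F_1,\dots,F_k)$ and, independently, a uniform arrival sequence $S\in[k]^N$. Given these, draw $X_t\sim\cP_{F_{S_t}}$ independently for $t\in[N]$. The learner reads $(S_1,X_1),\dots,(S_N,X_N)$. From its final state it produces a possibly randomized classifier that accepts or rejects pairs $(j,y)$. Its \emph{advantage} is
\[
\Pr_{y\sim\cP_{F_j}}[\text{accept }(j,y)]-\Pr_{y\sim\{0,1\}^d}[\text{accept }(j,y)],
\]
where $j\in[k]$ is uniform and both probabilities also average over $F$, the stream, and the learner's coins. Its \emph{composable information cost} is
\[
\CI(M\mid S,F)=\sum_{t=1}^N C_t,\qquad\text{where}\quad C_t=\sum_{i=1}^t I(M_t;X_i\mid M_{i-1},S,F).
\]
\end{definition}

\section{A Lower Bound for Constant Streams}

We first show that an algorithm that notices when its input is constant must store information when its input is uniform.

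\begin{lemma}\label{lem:constant}
Let $Z_0,\dots,Z_T$ be the states of a streaming algorithm on independent uniform inputs $W_1,\dots,W_T$ from a finite set $\Sigma$. Let $\mu$ be the law of $Z_T$, and let $\mu_w$ be the law of the final state on input $(w,\dots,w)$. Then, for uniform $w\in\Sigma$,
\[
\E_w\,\TV(\mu,\mu_w)^2\le4\sum_{a=1}^T I(Z_a;W_a\mid Z_{a-1}).
\]
\end{lemma}

\begin{proof}
Let $p_a^w$ be the transition kernel of step $a$ on input $w$, so that $p_a=\E_w p_a^w$ is the kernel on a uniform input. Fix $w$. Expectations below refer to the run on uniform inputs. Define
\[
R_a=\frac{p_a^w(Z_a\mid Z_{a-1})}{p_a(Z_a\mid Z_{a-1})},\qquad
L_a=R_1\cdots R_a,\qquad
\Delta_a=\KL\big(p_a^w(\cdot\mid Z_{a-1})\,\big\|\,p_a(\cdot\mid Z_{a-1})\big),
\]
with $L_0=1$. Since $p_a^w\le|\Sigma|\,p_a$, the variable $L_T$ is the likelihood ratio of the state sequence on the constant input to that on uniform inputs. Given $Z_0,\dots,Z_{a-1}$, the mean of $R_a$ is $1$ and the mean of $R_a\ln R_a$ is $\Delta_a\ge0$. So $L_a$ is a martingale, and $L_a\ln L_a-L_{a-1}\ln L_{a-1}$ has conditional mean $L_{a-1}\Delta_a$.

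Let $\tau$ be the first $a$ with $L_a\ge2$, or $T$ if there is none. The event $a\le\tau$ is determined by $Z_0,\dots,Z_{a-1}$ and implies $L_{a-1}<2$. Summing the increments up to $\tau$ gives $\E L_\tau=1$ and
\[
\E[L_\tau\ln L_\tau]=\sum_{a=1}^T\E\big[\mathbf 1_{\{a\le\tau\}}L_{a-1}\Delta_a\big]\le2\sum_{a=1}^T\E\Delta_a .
\]
Also $(1-L_T)_+\le|1-L_\tau|$, because either $\tau=T$ or $L_\tau\ge2$. By data processing and Pinsker's inequality,
\[
\TV(\mu,\mu_w)^2\le\big(\E(1-L_T)_+\big)^2\le\big(\E|1-L_\tau|\big)^2\le2\E[L_\tau\ln L_\tau]\le4\sum_{a=1}^T\E\Delta_a .
\]
Since $W_a$ is independent of $Z_{a-1}$, the average of $\E\Delta_a$ over $w$ is $I(Z_a;W_a\mid Z_{a-1})$.
\end{proof}

\section{A Lower Bound for a Single Subpopulation}

Completing a pattern turns a random block of coordinates from a uniform stream into a constant one. The algorithm does not know where the block is, which costs it a factor of $d/\rho$.

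\begin{lemma}\label{lem:single}
Let $f$ be a pattern of size $r\le\rho$, and let $Z_0,\dots,Z_T$ be the states of a streaming algorithm on independent inputs $Y_1,\dots,Y_T\sim\cP_f$. For a pattern $g$, let $\nu_g$ be the law of the final state on independent inputs from $\cP_g$. If $G$ is a random completion of $f$, then
\[
\E_G\,\TV(\nu_f,\nu_{f\cup G})^2\le\frac{4\rho}{d}\sum_{a=1}^T I(Z_a;Y_a\mid Z_{a-1}).
\]
\end{lemma}

\begin{proof}
Assume $r<\rho$, since otherwise the left side is zero. Condition on the domain $K$ of $G$. Regard the algorithm as reading only the block $Y_a^K$ and sampling the other coordinates with its own coins. The block is uniform under $\cP_f$ and equals the bits of $G$ under $\cP_{f\cup G}$, while the other coordinates have the same law in both cases. The bits of $G$ are uniform, so Lemma~\ref{lem:constant} bounds the left side by $4\sum_a\E_K I(Z_a;Y_a^K\mid Z_{a-1})$.

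The coordinates of $Y_a$ and the state $Z_{a-1}$ are mutually independent. By the chain rule, and because conditioning reduces entropy,
\[
I(Z_a;Y_a^K\mid Z_{a-1})
=\sum_{\ell\in K}\Big(H(Y_a^\ell)-H\big(Y_a^\ell\mid Z_a,Z_{a-1},Y_a^{K\cap[\ell-1]}\big)\Big)
\le\sum_{\ell\in K}I\big(Z_a;Y_a^\ell\mid Z_{a-1},Y_a^{[\ell-1]}\big).
\]
Each $\ell$ lies in $K$ with probability at most $\frac{\rho-r}{d-r}\le\frac\rho d$. Summed over all $\ell\in[d]$, the terms on the right give $I(Z_a;Y_a\mid Z_{a-1})$. Averaging over $K$ completes the proof.
\end{proof}

\section{A Lower Bound for the Core Problem}

\begin{theorem}\label{thm:main}
For all positive integers $k,N,d$ and $\rho\le d$, every learner with advantage at least $\delta>0$ on the core problem satisfies
\[
\CI(M\mid S,F)\ge\frac{\delta^3k^2d}{320\,\rho}.
\]
\end{theorem}

Since $\delta^3/\rho\ge(\delta/(\rho+1))^4$, this implies the bound of \citet[Section~6]{BBS22},\footnote{The original statement leaves the positive part implicit. It is needed, since a learner that ignores its input has $\delta=0$ and zero cost.}
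\[
\CI(M\mid S,F)\ge\frac{k^2d}{320}\Big(\frac{\delta}{\rho+1}-\frac\rho d\Big)_+^4-O(k^2)-O(kd).
\]

The proof follows a single quantity: how much the state changes when one pattern is completed. For each $j$, draw a random completion $G_j$ of $F_j$ using fresh randomness, and let $F^{+j}$ be $F$ with $F_j$ replaced by $F_j\cup G_j$. Write $\mu_t(s,f)$ for the law of the state at time $t$ when the arrival sequence is $s$ and the patterns are $f$. Define
\[
D_t=\frac1k\sum_{j=1}^k\E\,\TV\big(\mu_t(S,F),\,\mu_t(S,F^{+j})\big).
\]
We bound $D_t$ from below by the advantage and from above by the information cost.

\begin{lemma}[Advantage]\label{lem:adv}
For $0\le n\le N$, we have $D_n\ge\frac\delta2-\frac{N-n}{k}$.
\end{lemma}

\begin{proof}
Let $\phi_j(m,g)$ be the probability that the classifier produced from final state $m$ accepts $(j,y)$ for $y\sim\cP_g$. Given $M_N$ and the domain of $G_j$, the bits of $G_j$ are uniform. So a string drawn from $\cP_{G_j}$ is uniform and independent of $M_N$, and
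\[
\delta\le\frac1k\sum_{j=1}^k\E\big[\phi_j(M_N,F_j)-\phi_j(M_N,G_j)\big].
\]
Given $(S,F,G_j)$, the state $M_N$ has law $\mu_N(S,F)$. Suppose that in the $j$th term we draw it from $\mu_N(S,F^{+j})$ instead. The term becomes zero by Fact~\ref{fact:swap}, because swapping $F_j$ and $G_j$ preserves $F^{+j}$ and negates the integrand. The integrand lies in $[-1,1]$, so the term has changed by at most twice the expected distance between the two laws. Hence $\delta\le2D_N$.

At step $t$, for each $j\ne S_t$, the laws $\mu_{t-1}(S,F)$ and $\mu_{t-1}(S,F^{+j})$ pass through the same kernel, so their distance does not grow. For $j=S_t$ it grows by at most $1$. Thus $D_t\le D_{t-1}+1/k$, which gives the claim for $n<N$.
\end{proof}

\begin{lemma}[Information Cost]\label{lem:info}
For $1\le n\le N$, we have $D_n^2\le\frac{4\rho}{kd}\big(C_n+\frac1k\,\CI(M\mid S,F)\big)$.
\end{lemma}

\begin{proof}
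Condition on $S=s$ and $F=f$, and write $c_{i,t}=I(M_t;X_i\mid M_{i-1},S=s,F=f)$. Fix $j$. Let $i_1<\dots<i_T$ be the times $i\le n$ with $s_i=j$, and put $i_{T+1}=n+1$. The states $Z_a=M_{i_{a+1}-1}$, for $0\le a\le T$, form a streaming algorithm that reads $X_{i_1},\dots,X_{i_T}$ and samples all other examples with its own coins. Its initial law and kernels do not depend on $f_j$, and its final state is $M_n$. By Lemma~\ref{lem:single},
\[
\E_{G_j}\TV\big(\mu_n(s,f),\mu_n(s,f^{+j})\big)^2\le\frac{4\rho}{d}\sum_{a=1}^T c_{i_a,\,i_{a+1}-1}.
\]
Sum over $j$. Each $c_{i,t}$ appears at most once, and only if $t=n$ or $s_{t+1}=s_i$. Therefore
\[
\sum_{j=1}^k\E_{G_j}\TV\big(\mu_n(s,f),\mu_n(s,f^{+j})\big)^2
\le\frac{4\rho}{d}\Big(\sum_{i\le n}c_{i,n}+\sum_{i\le t<n}\mathbf 1_{\{s_{t+1}=s_i\}}\,c_{i,t}\Big).
\]
Now average over $s$ and $f$. The left side becomes at least $kD_n^2$ by Jensen's inequality. On the right, $c_{i,t}$ depends only on $f$ and $s_1,\dots,s_t$. Given these, the event $s_{t+1}=s_i$ has probability $1/k$. So the right side becomes $\frac{4\rho}{d}\big(C_n+\frac1k\sum_{t<n}C_t\big)$, and $\sum_{t<n}C_t\le\CI(M\mid S,F)$.
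\end{proof}

It remains to choose a late time $n$ at which $C_n$ is small.\footnote{This choice also avoids a small gap in Appendix~E of the June 2022 arXiv version of \citet{BBS22}. The end of the stream is handled there by asserting that the probabilities of a truncated geometric arrival time are nonincreasing. The last of these, the probability of no further arrival, is $k-1$ times the one before it.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\CI=\CI(M\mid S,F)$. Since $D_0=0$, Lemma~\ref{lem:adv} gives $N\ge\delta k/2$. So the integers in $[N-\delta k/4,\,N]$ are all positive, and there are at least $\delta k/4$ of them. One of them, $n$, has $C_n\le4\,\CI/(\delta k)$. By Lemmas~\ref{lem:adv} and~\ref{lem:info}, and because $\delta\le1$,
\[
\frac{\delta^2}{16}\le D_n^2\le\frac{4\rho}{k^2d}\Big(\frac4\delta+1\Big)\CI\le\frac{20\rho}{\delta k^2d}\,\CI .\qedhere
\]
\end{proof}

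\begin{corollary}\label{cor:space}
A learner with advantage at least $\delta>0$ on the core problem uses at least $\frac{\delta^3k^2d}{320\,\rho N}$ bits of space.
\end{corollary}

\begin{proof}
If it uses $b$ bits, Lemma~\ref{lem:space} gives $\CI(M\mid S,F)\le\sum_{t=1}^N H(M_t)\le Nb$.
\end{proof}

\appendix

\section{Preliminaries}\label{app:prelim}

We write $x_+=\max(x,0)$ and set $0\ln0=0$. For entropy, mutual information, the chain rule, and Pinsker's inequality, see \citet{CT06}.

\begin{fact}
For discrete distributions $p$ and $q$, let $\TV(p,q)=\frac12\sum_x|p(x)-q(x)|$.
\begin{enumerate}
\item If $q$ has likelihood ratio $L$ with respect to $p$, then $\TV(p,q)=\E_p(1-L)_+$.
\item If $|h|\le1$, then $|\E_ph-\E_qh|\le2\,\TV(p,q)$.
\item (Data processing) Applying the same kernel to $p$ and $q$ does not increase their distance.
\item (Pinsker) If $L\ge0$ and $\E L=1$, then $(\E|1-L|)^2\le2\E[L\ln L]$.
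\end{enumerate}
\end{fact}

The last lemma is used only to pass from information to space in Corollary~\ref{cor:space}.

\begin{lemma}[\citealp{BGW20,BBS22}]\label{lem:space}
For every $t\in[N]$, we have $C_t\le H(M_t)$.
\end{lemma}

\begin{proof}
Assume $H(M_t)$ is finite, and condition throughout on $(S,F)$, which makes the examples independent. For $i\le t$, the state $M_t$ is independent of $(M_{i-1},X_i)$ given $M_i$. So $H(M_t\mid M_{i-1},X_i)\ge H(M_t\mid M_i)$, and hence
\[
I(M_t;X_i\mid M_{i-1})\le H(M_t\mid M_{i-1})-H(M_t\mid M_i).
\]
The sum over $i\le t$ telescopes to $H(M_t\mid M_0)$, which is at most the unconditional entropy of $M_t$.
\end{proof}

\end{document}
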